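# The Price of Verification in Active Transfer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noise-free active learning of $T$ targets drawn independently from an unknown prior, under a known data distribution. The learner must guarantee expected error at most $\varepsilon$ on every task. For VC classes, Yang, Hanneke and Carbonell obtained $o(1/\varepsilon)$ labels per task as $T\to\infty$, assuming that the prior lies in a known totally bounded family. We observe that this assumption already gives $o(1/\varepsilon)$ without transfer. We then determine what transfer achieves when the guarantee must hold for all priors. For every class and prior, the optimal total cost is, up to constant factors in cost and accuracy, the sum over $t\le T$ of the known-prior cost at accuracy $\varepsilon$ and the self-verifying cost at accuracy $t\varepsilon$. Here the algorithm may be tuned to the prior, but may not trust it. For VC classes, an algorithm with no information about the prior uses $o(1/\varepsilon)$ labels per task whenever $T$ diverges, however slowly. For fixed $T$ and $\varepsilon\to0$, we identify the exact worst-case coefficient of $1/\varepsilon$ in the total cost over VC classes. It equals $\kappa\ln T+O(1)$, with $\kappa\approx0.167$. One class of VC dimension two attains it along a sequence of accuracies.

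## 1 Introduction

An active learner can find an accurate classifier long before it can justify stopping. Suppose the target is an interval in $[0,1)$ and every label so far has been negative. The all-negative classifier may be exactly right, but ruling out a hidden interval of width about $\varepsilon$ takes $\Omega(1/\varepsilon)$ labels. Balcan, Hanneke and Vaughan [BHV10] isolated this gap between learning and verification. In a VC class every target can be learned with $o(1/\varepsilon)$ labels, while a *self-verifying* learner, which must decide when to stop, may need $\Omega(1/\varepsilon)$.

Yang, Hanneke and Carbonell [YHC13] proposed closing the gap by transfer. Their learner faces a sequence of independent targets, estimates the prior, and uses the estimate to decide when to stop. If the prior belongs to a known family that is totally bounded in total variation, the long-run average cost is $o(1/\varepsilon)$.

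That result leaves open how many tasks are needed, and how much of the gain comes from the tasks rather than from the assumption. We answer both questions.

### 1.1 Summary of Results

The assumption alone accounts for the $o(1/\varepsilon)$ rate: a learner that knows the totally bounded family achieves it on the first task (Proposition 1). To measure the benefit of transfer itself, we require the accuracy guarantee under *every* prior. We prove the following.

- **A general characterization (Theorem 1).** On task $t$, every algorithm pays at least the single-task cost of verifying accuracy $et\varepsilon$. For every concept space, the sum of these costs and the known-prior learning costs is achievable, up to universal constant factors in cost and accuracy. The algorithm is tuned to a guess of the prior, and remains accurate if the guess is wrong.
- **An algorithm that needs no guess (Theorem 2).** For every VC class and $\gamma\in(0,1)$, one algorithm uses at most $(1+\gamma)v_T/\varepsilon+T\cdot o(1/\varepsilon)$ expected labels under every prior. The number $v_T$ depends only on $T$. The $o(1/\varepsilon)$ term depends on the prior, but not on $T$.
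- **Exact optimality (Theorems 3 and 4).** A single class of VC dimension two shows that $v_T$ cannot be lowered for any $T$. We have $v_1=1/e$ and $v_T=\kappa\ln T+O(1)$ for an explicit $\kappa$.

Consequently, an average cost of $o(1/\varepsilon)$ is achievable for all VC classes and all priors if and only if $T\to\infty$ as $\varepsilon\to0$.

### 1.2 Outline of the paper

Section 2 gives definitions and reviews earlier work. Section 3 treats totally bounded families. Section 4 proves the general characterization and applies it to intervals. Section 5 gives the algorithm that needs no guess and determines the exact constant.

## 2 Definitions and Related Work

Let $\mathcal D$ be a known distribution on an instance space $\mathcal X$, and let $\mathbb C$ be a set of classifiers $\mathcal X\to\{-1,+1\}$. Write $\rho(h,g)=\mathcal D(h\ne g)$. We call $\mathbb C$ a *VC class* if its VC dimension is finite. A *prior* is a distribution on $\mathbb C$. The map $(f,x)\mapsto f(x)$ and all algorithms are assumed measurable. Throughout, $\varepsilon\in(0,1)$.

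A *single-task algorithm* $\mathcal A$ observes an infinite i.i.d. pool from $\mathcal D$. It adaptively requests labels given by a target $f\in\mathbb C$, halts almost surely, and returns a classifier, not necessarily in $\mathbb C$. It may be randomized. Since the pool can be split into infinitely many independent pools, every subroutine call and validation sample below uses fresh points.

Let $\mathrm{er}(\mathcal A,f)$ be the expected distance from the output to $f$, and let $\mathrm{er}(\mathcal A,\pi)$ be its average over $f\sim\pi$. Let $SC(\mathcal A,\pi)$ be the expected number of requests when $f\sim\pi$. We call $\mathcal A$ *$\eta$-verified* if $\mathrm{er}(\mathcal A,f)\le\eta$ for every $f\in\mathbb C$. Define
$$\Lambda_\pi(\eta)=\inf\{SC(\mathcal A,\pi):\mathrm{er}(\mathcal A,\pi)\le\eta\},\qquad V_\pi(\eta)=\inf\{SC(\mathcal A,\pi):\mathcal A\text{ is }\eta\text{-verified}\}.$$
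These are the known-prior cost and the self-verifying cost. Both are nonincreasing, and both vanish for $\eta\ge1$.

A *transfer algorithm* receives $T$ and $\varepsilon$, and solves $T$ tasks in order. The tasks have independent pools and i.i.d. targets $h_1^*,\dots,h_T^*$. On task $t$ the algorithm makes $N_t$ requests and returns $\hat h_t$ before seeing the next task. Put $S_T=\sum_{t\le T}N_t$. The algorithm is *correct* if
$$\mathbb E_\pi[\rho(\hat h_t,h_t^*)]\le\varepsilon\qquad\text{for every prior }\pi\text{ and every }t\le T.$$
This is the definition in [YHC13] with the restriction on priors removed. Let $\mathrm{OPT}_\pi(T,\varepsilon)$ be the infimum of $\mathbb E_\pi[S_T]$ over correct algorithms.

We use one result from active learning, due to Hanneke [Han09], in the form stated in [YHC13, Lemma 6]. See also [BHV10, Han12].

**Lemma 1.** [Han09] *For every VC class there are an integer $b\ge1$ and an algorithm $\mathcal A_0(n)$, making at most $n$ requests, such that for every $\mathcal D$ and $f\in\mathbb C$,*
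$$\mathrm{er}(\mathcal A_0(n),f)\le b/n\ \text{ for all }n\ge1,\qquad \lim_{n\to\infty}n\,\mathrm{er}(\mathcal A_0(n),f)=0.$$

By dominated convergence, $\mathrm{er}(\mathcal A_0(n),\pi)=o(1/n)$ for every prior. Hence
$$n_\pi(\varepsilon):=\min\{n\ge1:\mathrm{er}(\mathcal A_0(m),\pi)\le\varepsilon\text{ for all }m\ge n\}=o(1/\varepsilon).\tag{1}$$

We also use Wald's identity and Ville's inequality. The latter says that a nonnegative supermartingale with initial mean $m$ ever reaches $z$ with probability at most $m/z$.

### 2.1 Relation to Existing Theoretical Work

The closest results concern the two extremes in $T$. They are the single-task lower bound of [BHV10] and the $T\to\infty$ upper bound of [YHC13]. The later work [YHC15] gives rates for estimating smooth priors. Estimation in total variation cannot be made uniform over all priors. For example, point masses at the empty interval and at a very short interval are at distance one, yet produce nearly identical finite samples. None of our algorithms estimates the prior. We know of no earlier result on how the cost of self-verification depends on $T$.

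Our notion of correctness resembles that of conformal risk control [ABF+22]. There, $t-1$ calibration points control an expected loss bounded by $B$, with a correction of $B/t$. This suggests the scale $t\varepsilon$. Those losses are observed exactly and at no cost, whereas our problem is to minimize the labels spent observing them. The phrase "verification with transfer" also appears in [Yue26], for a different model in which an oracle accepts or rejects complete answers.

Several of our tools have precedents.

- The quantity $V_\pi$ is a restricted Bayes criterion in the spirit of [HL52].
- Hiding an alternative in a rare mixture component goes back at least to [BS56].
- Comparing classifiers on their disagreement region is standard in active learning [BHV10, Han12].
- Our two-mistake test is a Poisson form of inverse sampling [Hal45]. Using it at many resolutions resembles multilevel Monte Carlo [Gil08].
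- Algorithm 2 uses fixed-sequence testing, as in [ABC+21].
- Random set systems of small VC dimension that are hard to hit appear in [KPW92].

## 3 Totally Bounded Families

A family $\Pi$ of priors is *totally bounded* if it has a finite $\gamma$-cover in total variation for every $\gamma>0$.

**Proposition 1.** *Let $\mathbb C$ be a VC class and let $\Pi$ be totally bounded. There is a budget $n(\varepsilon)=o(1/\varepsilon)$ such that $\mathrm{er}(\mathcal A_0(n(\varepsilon)),\pi)\le\varepsilon$ for every $\pi\in\Pi$.*

*Proof.* The functions $\phi_n(f)=n\,\mathrm{er}(\mathcal A_0(n),f)$ take values in $[0,b]$ and tend to zero pointwise. For a finite $\gamma$-cover $\Pi_\gamma$,
$$\sup_{\pi\in\Pi}\int\phi_n\,d\pi\le b\gamma+\max_{\pi\in\Pi_\gamma}\int\phi_n\,d\pi.$$
The maximum tends to zero and $\gamma$ is arbitrary. Thus $\sup_{\pi\in\Pi}\mathrm{er}(\mathcal A_0(n),\pi)=o(1/n)$. Take the least $n$ for which this supremum is at most $\varepsilon$. □

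This contradicts no theorem of [YHC13]. Their method can still help when the true prior is much easier than the hardest member of $\Pi$. However, the contrast between $o(1/\varepsilon)$ and $\Omega(1/\varepsilon)$ does not by itself show a benefit of transfer, because the two bounds require correctness over different sets of priors. From now on we allow all priors.

## 4 The Cost of Verification across Tasks

The following theorem makes no assumption on the VC dimension.

**Theorem 1.** *Fix any $\mathbb C,\mathcal D,\pi,T$ and $\varepsilon$. Every correct algorithm satisfies*
$$\mathbb E_\pi[N_t]\ge\max\{\Lambda_\pi(\varepsilon),\,V_\pi(et\varepsilon)\}\qquad\text{for all }t\le T.\tag{2}$$
*Conversely, for every $\gamma\in(0,1)$,*
$$\mathrm{OPT}_\pi(T,\varepsilon)\le T\Lambda_\pi((1-\gamma)\varepsilon)+\frac{16}{\gamma}\sum_{t=1}^TV_\pi(10^{-6}\gamma^4t\varepsilon).\tag{3}$$

In particular, with $\Gamma(\varepsilon)=\sum_{t\le T}\big(\Lambda_\pi(\varepsilon)+V_\pi(t\varepsilon)\big)$,
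$$\tfrac12\Gamma(e\varepsilon)\le\mathrm{OPT}_\pi(T,\varepsilon)\le32\,\Gamma(10^{-8}\varepsilon).$$
The first term of (3) has coefficient one, and the second stops growing after $O(\gamma^{-4}/\varepsilon)$ tasks.

We now describe the algorithm behind (3). Let $R=\sup_{f,f'\in\mathbb C}\rho(f,f')$. We assume $\varepsilon<R$, since otherwise no labels are needed. Set
$$\alpha=\frac\gamma{25},\qquad K=\alpha^{-2},\qquad \Delta=\frac{(1-\gamma/2)\varepsilon}K,\qquad L=\Big\lceil\frac{3R}{\alpha\Delta}\Big\rceil.$$

The algorithm uses an arbitrary single-task algorithm $\mathcal B$, called the *candidate*. We may assume that its output $g$ is always within distance $3R$ of the target. Indeed, fix $h_0\in\mathbb C$ and replace $g$ by $h_0$ whenever $\rho(g,h_0)>2R$. This never increases the error. For each $s\le L$, the algorithm also uses an $(\alpha^2s\Delta)$-verified algorithm $\mathcal V_s$, called a *referee*. The referee indicates where to look for the candidate's mistakes.

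**Algorithm 1.** On each task, do the following.

1. Let $F$ be the number of alarms so far, and put $Q=1+\lfloor F/K\rfloor$. Use the least level $s\in\{1,\dots,L\}$ that has been used fewer than $Q$ times. If there is none, use $s=L+1$.
2. Run $\mathcal B$ to obtain $g$. If $s=L+1$, return $g$.
3. Run $\mathcal V_s$ to obtain $\tilde g$. Take a Poisson number of unlabeled points, with mean $1/(s\Delta)$. Request the labels of those on which $g\ne\tilde g$, stopping if two mistakes of $g$ are found.
4. If two mistakes were found, record an alarm.
5. If no mistake of $g$ was found, return $g$. Otherwise, run $\mathcal V_s$ again and return its output.

Without alarms, task $t$ uses level $\min\{t,L+1\}$. Every $K$ alarms force one more pass through the levels. We will see that the expected number of alarms in a pass is close to the candidate's error divided by $\Delta$.

### 4.1 Proof of Theorem 1

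Lemma 2 bounds the error at a level by the alarm probabilities of the preceding levels. Lemma 3 shows that the schedule rarely reaches a level whose error is too large. Both lemmas hold under an arbitrary prior $\pi'$.

Under $\pi'$, let $p_s$ be the alarm probability of a task at level $s$, and let $\mathrm{er}_s$ be its expected error. Put $M_s=\sum_{j<s}p_j$.

**Lemma 2.** *We have $M_{L+1}\le\mathrm{er}(\mathcal B,\pi')/\Delta$. Moreover, for every $s\le L+1$,*
$$\mathrm{er}_s\le\frac{1+3\alpha}{1-4\alpha}\,\Delta\,(M_s+1).$$

*Proof.* Let $f$ be the target and let $a=\rho(g,f)/\Delta$. The law of $a$ does not depend on the level. At level $s\le L$, put $a_s=\mathcal D(g\ne f,\ \tilde g=f)/\Delta$. The referee is independent of $g$ given $f$, so
$$0\le a_s\le a,\qquad \mathbb E[a-a_s\mid f,g]\le\alpha^2s.\tag{4}$$
Given $f,g,\tilde g$, the number of sampled points with $g\ne\tilde g$ and $g\ne f$ is Poisson with mean $a_s/s$. Therefore $p_s=\mathbb E[\varphi(a_s/s)]$, where $\varphi(\lambda)=1-(1+\lambda)e^{-\lambda}$. This function is increasing, $1$-Lipschitz, and at most $\min\{1,\lambda^2\}$. Define
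$$\psi_s(a)=\int_0^s\varphi(a/u)\,du=s(1-e^{-a/s}).$$
The second expression follows by differentiating in $s$. We will use the elementary bounds
$$ae^{-a/s}\le\frac a{1+a/s}\le\psi_s(a)\le a,\qquad \min\{a,s\}\le2\psi_s(a).\tag{5}$$

By monotonicity, $M_{L+1}\le\mathbb E\sum_{j\le L}\varphi(a/j)\le\mathbb E[\psi_L(a)]\le\mathbb E[a]$. This is the first claim.

Next, (4) gives
$$\varphi(a/j)-\mathbb E[\varphi(a_j/j)\mid f,g]\le\min\{a^2/j^2,\alpha^2\}.$$
Since $\int_0^\infty\min\{a^2/u^2,\alpha^2\}\,du=2\alpha a$, the sum of these bounds over $j<s$ is at most $\min\{2\alpha a,\alpha^2s\}\le4\alpha\psi_s(a)$. Also, $\sum_{j<s}\varphi(a/j)\ge\psi_s(a)-1$. Hence
$$M_s+1\ge(1-4\alpha)\,\mathbb E[\psi_s(a)].\tag{6}$$

It remains to show that $\mathrm{er}_s\le(1+3\alpha)\Delta\,\mathbb E[\psi_s(a)]$. For $s\le L$, step 5 gives
$$\mathrm{er}_s/\Delta\le\mathbb E[ae^{-a_s/s}]+\alpha^2s\,\mathbb E[1-e^{-a_s/s}].$$
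The second term is at most $\alpha^2\mathbb E[\psi_s(a)]$. For the first, condition on $f,g$. If $a\le\alpha s$, then $ae^{-a_s/s}\le a\le(1+\alpha)\psi_s(a)$. If $a>\alpha s$, use $ae^{-a_s/s}\le\psi_s(a_s)+(a-a_s)$ together with (4) and (5) to get
$$\mathbb E[ae^{-a_s/s}\mid f,g]\le\psi_s(a)+\alpha^2s\le\psi_s(a)+\alpha\min\{a,s\}\le(1+2\alpha)\psi_s(a).$$
Finally, at $s=L+1$ the output is $g$ and $a\le3R/\Delta\le\alpha s$, so $a\le(1+\alpha)\psi_s(a)$. Combining these bounds with (6) completes the proof. □

**Lemma 3.** *Algorithm 1 is correct for every candidate $\mathcal B$.*

*Proof.* The level of a task is chosen before the task is seen. We may therefore generate the alarms from an infinite array of independent variables $\xi_{ij}\sim\mathrm{Bernoulli}(p_j)$, where $\xi_{ij}$ governs the $i$th use of level $j$.

Fix a level $s$ with $M_s>K$, and put $Y_i=\sum_{j<s}\xi_{ij}$. Whenever a level at least $s$ is selected, every level below $s$ has been used $Q$ times, and $F<KQ$. Thus $\sum_{i\le q}Y_i<Kq$ for some $q\ge1$.

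With $\lambda=\ln(M_s/K)$,
$$\mathbb E[e^{\lambda(K-Y_i)}]\le\exp\big(K\ln(M_s/K)-M_s+K\big)\le\exp\Big(-\frac{(M_s-K)^2}{2M_s}\Big).$$
Apply Ville's inequality to the supermartingale $\exp(\lambda\sum_{i\le q}(K-Y_i))$, indexed by $q\ge1$. It shows that the last expression bounds the probability of ever selecting a level at least $s$.

Let $s_t$ be the level of task $t$. For $x>0$, apply this bound to the least $s$ with $M_s\ge K+x$, if there is one. We obtain
$$\mathbb P(M_{s_t}\ge K+x)\le e^{-x^2/(2K+2x)}\le e^{-x^2/(4K)}+e^{-x/4}.$$
Integrating gives $\mathbb E[M_{s_t}]+1\le K+1.8\sqrt K+5\le(1+2\alpha)K$. Since $s_t$ is independent of task $t$, Lemma 2 bounds the expected error on that task by
$$\frac{(1+3\alpha)(1+2\alpha)}{1-4\alpha}K\Delta\le\frac{1-\gamma/2}{1-9\alpha}\,\varepsilon\le\varepsilon.\qquad\square$$

*Proof (Theorem 1).* For (2), fix a correct algorithm and a task $t$. Let $\mathcal A$ be the single-task algorithm that simulates $t-1$ tasks with targets drawn from $\pi$, and then treats the real task as task $t$. The simulation requires no real labels. Thus $SC(\mathcal A,\pi)=\mathbb E_\pi[N_t]$ and $\mathrm{er}(\mathcal A,\pi)\le\varepsilon$.

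For $f\in\mathbb C$, consider the prior $(1-1/t)\pi+(1/t)\delta_f$, where $\delta_f$ is the point mass at $f$. With probability at least $1/(et)$, the first $t-1$ targets come from the first component and target $t$ comes from the second. Correctness under this prior forces $\mathrm{er}(\mathcal A,f)\le et\varepsilon$. Hence $\mathcal A$ is $(et\varepsilon)$-verified, which proves (2).

For (3), assume its right side is finite, and choose $\mathcal B$ with $\mathrm{er}(\mathcal B,\pi)\le(1-\gamma)\varepsilon$. Use the array from Lemma 3 under $\pi$, now with $Y_i=\sum_{j\le L}\xi_{ij}$. Lemma 2 gives $\mathbb E[K-Y_i]\ge\gamma K/2$.

Let $\tau$ be the first $q\ge1$ with $\sum_{i\le q}(K-Y_i)>0$. Up to time $\tau$ these sums are at most $K$. Wald's identity, applied to bounded truncations of $\tau$, therefore gives $\mathbb E[\tau]\le2/\gamma$. As long as $Q\le\tau$, only the first $\tau$ rows of the array are used, so $F<K\tau$. By induction, $Q\le\tau$ throughout. Each level $s\le L$ is thus used at most $2/\gamma$ times in expectation. No level above $T$ is used.

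Step 3 requests at most two mistakes of $g$, and its other requests are mistakes of $\tilde g$. Its sample therefore costs at most $2+\alpha^2\le3$ labels in expectation. Since each level is chosen before its task is seen,
$$\mathbb E_\pi[S_T]\le T\cdot SC(\mathcal B,\pi)+\frac2\gamma\sum_{s\le\min\{T,L\}}\big(2SC(\mathcal V_s,\pi)+3\big).$$

To absorb the additive $3$, note that $\alpha^2L\Delta\le4\alpha R\le R/4$. Let $p$ be the probability that $\mathcal V_s$ makes no request. Neither this event nor the output on it depends on the target. The triangle inequality gives $p\,\rho(f,f')\le R/2$ for all $f,f'\in\mathbb C$, so $p\le1/2$. Hence $SC(\mathcal V_s,\pi)\ge1/2$, and each summand is at most $8SC(\mathcal V_s,\pi)$.

Finally, $\alpha^2s\Delta\ge10^{-6}\gamma^4s\varepsilon$. Taking infima over the candidate and the referees proves (3). □

### 4.2 An Example: Intervals

Let $\mathcal D$ be uniform on $[0,1)$. Write $h_-$ for the all-negative classifier and $\pi_-$ for the point mass at $h_-$.

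**Corollary 1.** *Let $\mathbb C$ consist of the half-open intervals, including the empty one, and let $\varepsilon\le1/11$. Every correct algorithm has $\mathbb E_{\pi_-}[N_t]\ge1/(16et\varepsilon)$ for $t\le\min\{T,1/(4e\varepsilon)\}$. Uniformly in $T$ and $\varepsilon$,*
$$\mathrm{OPT}_{\pi_-}(T,\varepsilon)=\Theta\Big(\frac{1+\ln\min\{T,1/\varepsilon\}}\varepsilon\Big).$$

*Proof.* We bound $V_{\pi_-}$ by the hidden-interval argument of [BHV10]. For $\eta\le1/4$, split $[0,1)$ into $k=\lfloor1/(4\eta)\rfloor$ equal intervals. Run an $\eta$-verified algorithm on $h_-$. Let $N$ be its number of requests and $g$ its output.

If one of the intervals $I$ contains no requested point, the run on target $I$ is identical, and its error is at least $1/k-\mathcal D(I\cap\{g=+1\})$. Summing over $I$ and taking expectations gives $k\eta\ge1-\mathbb E[N]/k-\eta$. Thus $V_{\pi_-}(\eta)\ge k/2\ge1/(16\eta)$.

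Lemma 1 gives $V_{\pi_-}(\eta)\le2b/\eta$ for $\eta<1$, and $\Lambda_{\pi_-}=0$. Now apply Theorem 1. □

## 5 Transfer with No Knowledge of the Prior

For VC classes, we can dispense with the guess and find the exact coefficient of $1/\varepsilon$. Let $\mathcal K_T$ be the set of $c\in[0,\infty)^T$ such that
$$\mathbb E\big[We^{-c_tW}\big]\prod_{s<t}\mathbb E\big[e^{-c_sW}\big]\le1\tag{7}$$
for every $t\le T$ and every bounded random variable $W\ge0$. Define
$$v_T=\inf_{c\in\mathcal K_T}\sum_{t=1}^Tc_t.$$

To interpret (7), suppose that each task's classifier has error distributed as $\varepsilon W$, and that task $s$ checks $c_s/\varepsilon$ random labels. For small $\varepsilon$, the left side is the error on task $t$ that escapes every check so far, in units of $\varepsilon$. The case $t=1$ says that $c_1\ge1/e$, so $v_T\ge v_1=1/e$.

**Theorem 2.** *Let $\mathbb C$ be a VC class and let $\gamma\in(0,1)$. There is a correct algorithm, given no information about the prior, such that for all $\pi,T,\varepsilon$,*
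$$\mathbb E_\pi[S_T]\le\frac{(1+\gamma)v_T}\varepsilon+T\,r_\pi(\varepsilon).$$
*Here $r_\pi(\varepsilon)=o(1/\varepsilon)$ may depend on $\mathbb C,\mathcal D,\gamma,\pi$, but not on $T$. Furthermore, for every fixed $T$ and $c\in\mathcal K_T$, some correct algorithm satisfies*
$$\limsup_{\varepsilon\to0}\varepsilon\,\mathbb E_\pi[N_t]\le(1+\gamma)c_t+\gamma\qquad\text{for all }\pi\text{ and }t\le T.$$

**Theorem 3.** *Let $\mathcal D$ be uniform on $[0,1)$. There are a countable class of VC dimension two, containing $h_-$, and a sequence $\varepsilon_j\to0$ with the following property. For every fixed $T$ and every correct algorithm run at these accuracies, each finite limit point of $(\varepsilon_j\mathbb E_{\pi_-}[N_t])_{t\le T}$ belongs to $\mathcal K_T$. Consequently,*
$$\lim_{j\to\infty}\varepsilon_j\,\mathrm{OPT}_{\pi_-}(T,\varepsilon_j)=v_T.$$

Thus $\mathcal K_T$ describes, in the worst case over VC classes, every way in which the tasks can share the cost of verification.

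**Theorem 4.** *We have $v_T=\kappa\ln T+O(1)$, where*
$$\kappa=\max_{x>0}\frac{xe^{-x-1}}{J(x)},\qquad J(x)=\int_0^1(1-e^{-x/u})\,du.$$

Numerically, $\kappa\approx0.167$, and the maximum occurs near $x=0.64$.

**Corollary 2.** *Let $T=T(\varepsilon)$. If $T(\varepsilon)\to\infty$ as $\varepsilon\to0$, then every VC class has a correct algorithm with $\mathbb E_\pi[S_T]/T=o(1/\varepsilon)$ for every prior. Otherwise, no such algorithm exists for intervals under the uniform distribution.*

*Proof.* Theorems 2 and 4 give the first claim. For the second, $T(\varepsilon)$ is bounded along some sequence $\varepsilon\to0$, and the first task costs $\Omega(1/\varepsilon)$ under $\pi_-$ by Corollary 1. □

### 5.1 A Budget-Halving Algorithm

We first obtain the right order without optimizing the constant. A *trial at $n$* runs $\mathcal A_0(n)$ and checks its output on $n$ random labeled points. The trial *fails* if it finds a mistake. Put $\theta_n=n\varepsilon/8$, and let $n_0$ be the least power of two with $n_0\ge4/\varepsilon$.

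**Algorithm 2.** Start with $n=n_0$ and $k=F=0$. On each task, do the following.

1. Perform a trial at $n$. If it succeeds, output its classifier. Otherwise, output the result of $\mathcal A_0(bn)$.
2. If $n>1$, also perform a trial at $n/2$. Increase $k$ by one, and increase $F$ by one if this trial fails. If now $F+1\le k\theta_{n/2}$, halve $n$ and reset $k=F=0$.

**Lemma 4.** *For a VC class, Algorithm 2 is correct and uses at most $8(b+3)/\varepsilon$ labels on each task. For all $\pi$ and $T$,*
$$\mathbb E_\pi[S_T]\le(b+3)\Big(2T\,n_\pi(\varepsilon/16)+\frac{65\log_2(16T)}\varepsilon\Big).$$

*Proof.* Fix $\pi$. Let $q_n$ be the failure probability of a trial at $n$, and put $x_n=q_n/\theta_n$. For $z\in[0,1]$ we have $nz(1-z)^n\le1-(1-z)^n$. Successful trials therefore contribute at most $q_n/n$ to the expected error of step 1. Failed trials contribute at most $q_n/n$, by Lemma 1. So the error at budget $n$ is at most $2q_n/n=\varepsilon x_n/4$.

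Consider the test that admits budget $n$. Abbreviate $q=q_n$ and $\theta=\theta_n$, and suppose $q>\theta$. Let $F_k$ count the failures in its first $k$ trials, and put $z=\theta/q$. Then $Z_k=z^{F_k}/(1-q+\theta)^k$ is a martingale with mean one. If the test passes at time $k$, then
$$Z_k\ge z^{k\theta-1}e^{k(q-\theta)}\ge1/z,$$
because $\theta\ln(q/\theta)\le q-\theta$. By Ville's inequality, the test ever passes with probability at most $1/x_n$.

We have $x_{n_0}\le2$. List the budgets with $x_n>2$ in decreasing order of $n$. Successive tests use new tasks, so the $i$th budget $n$ in this list is reached with probability at most $2^{-(i-1)}/x_n$. The expected error on any task is therefore at most
$$\frac\varepsilon4\Big(2+\sum_{i\ge1}2^{-(i-1)}\Big)=\varepsilon.$$

A task at budget $n$ uses at most $(b+3)n$ labels, and $n_0<8/\varepsilon$. Put $n^*=\max\{2n_\pi(\varepsilon/16),1/(T\varepsilon)\}$. Budgets below $n^*$ cost at most $(b+3)Tn^*$ in total.

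For $n\ge n^*$, a union bound gives $q_{n/2}\le(n/2)(\varepsilon/16)=\theta_{n/2}/2$. The walk $k\theta_{n/2}-F_k$ thus has drift at least $\theta_{n/2}/2$, and it is at most $2$ up to the time the test passes. By Wald's identity, the expected number of tasks at budget $n$ is at most $4/\theta_{n/2}=64/(n\varepsilon)$. There are at most $\log_2(16T)$ such budgets. Summing their costs proves the bound. □

### 5.2 Proof of Theorem 2

Put $\beta=\gamma/6$ and fix $c\in\mathcal K_T$. Set
$$n=\Big\lceil\frac\beta{T\varepsilon}\Big\rceil,\qquad m_t=\Big\lceil\frac{(1+\beta)c_t}\varepsilon\Big\rceil,\qquad \varepsilon'=\frac{\beta\varepsilon}{1+\beta}.$$

**Algorithm 3.** On task $t$, run $\mathcal A_0(n)$ to obtain $g_t$, and check $g_t$ on $m_t$ random labeled points. Return $g_t$ if there is no mistake. At the first task with a mistake, return the result of $\mathcal A_0(\lceil b/\varepsilon'\rceil)$, and solve all later tasks by Algorithm 2 with accuracy $\varepsilon'$.

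For the analysis, imagine that $g_t$ and its check are generated on every task. The variables $W_t=(1+\beta)\rho(g_t,h_t^*)/\varepsilon$ are bounded and i.i.d. Given $W_t$, check $t$ passes with probability at most $e^{-c_tW_t}$. By independence and (7),
$$\mathbb E\big[\rho(g_t,h_t^*)\,\mathbb 1[\text{checks }1,\dots,t\text{ pass}]\big]\le\frac\varepsilon{1+\beta}.$$
If the first failure is on task $t$, the conditional expected error is at most $\varepsilon'$ by Lemma 1. If it is earlier, the same holds by Lemma 4, since the tasks after the failure remain i.i.d. The expected error is thus at most $\varepsilon/(1+\beta)+\varepsilon'=\varepsilon$, and the algorithm is correct.

Let $P(T,\varepsilon)$ be the probability under $\pi$ that some check fails. For fixed $T$,
$$P(T,\varepsilon)\le\Big(\sum_tm_t\Big)\mathrm{er}(\mathcal A_0(n),\pi)=O(1/\varepsilon)\cdot o(\varepsilon)\longrightarrow0.$$
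A failure adds $O(1/\varepsilon)$ labels per task. Hence $\mathbb E_\pi[N_t]\le n+m_t+o(1/\varepsilon)$, which proves the second assertion.

For the first, choose for each $T$ a vector $c\in\mathcal K_T$ with $\sum_tc_t\le(1+\beta)v_T$. By Lemma 4, for a constant $C$ depending only on $b$ and $\gamma$,
$$\mathbb E_\pi[S_T]\le\frac{\beta+(1+\beta)^2v_T}\varepsilon+T\Big(2+Cn_\pi(\varepsilon'/16)+\frac C\varepsilon\sup_{T'\ge1}\frac{P(T',\varepsilon)\ln(eT')}{T'}\Big).$$
The first numerator is at most $(1+\gamma)v_T$, since $v_T\ge1/e$. The supremum tends to zero with $\varepsilon$. Indeed, each of its terms does, and the terms with $T'\ge T_0$ are at most $\ln(eT_0)/T_0$. By (1), the expression multiplying $T$ is $o(1/\varepsilon)$, and we take it as $r_\pi(\varepsilon)$. □

### 5.3 Proof of Theorem 3

We need a class on which no choice of queries detects errors appreciably better than random validation. Write $[M]=\{1,\dots,M\}$. A *triangle* in a set system is a triple of points such that each of its three pairs is the intersection of the triple with some set of the system.

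**Lemma 5.** *For each $j\ge1$ there are $M\ge2$ and distributions $\nu_1,\dots,\nu_{j^2}$, with $\nu_r$ supported on $r$-element subsets of $[M]$, such that:*

1. *the union of their supports has no triangle;*
2. *for every $r\le j^2$ and $U\subseteq[M]$,*
$$\nu_r(\{A:A\cap U=\emptyset\})\ge(1-|U|/M)^r-1/j.$$

*Proof.* Fix $j$ and let $M\to\infty$. For each $r\le j^2$, draw $4j^2M$ independent uniform tuples from $[M]^r$. By Hoeffding's inequality and a union bound, the following holds except with probability $j^22^Me^{-2M}$: for all $r$ and $U$, the fraction of $r$-tuples avoiding $U$ is at least $(1-|U|/M)^r-1/(2j)$.

There are $O(M)$ tuples. Each has a repeated entry with probability $O(1/M)$, and contains a given pair of points with probability $O(M^{-2})$. So the expected number of tuples with repetitions is $O(1)$. The expected number of triples of tuples that witness a triangle is $O(M^3\cdot M^3\cdot M^{-6})=O(1)$.

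By Markov's inequality, some outcome satisfies all the avoidance bounds and has only $O(1)$ tuples involved in these defects. Delete those tuples, and let $\nu_r$ be the law of the set of entries of a uniformly chosen remaining $r$-tuple. The fractions change by $O(1/M)$, which is at most $1/(2j)$ for large $M$. □

*Proof (Theorem 3).* Let $M_j$ and $\nu_{j,r}$ be given by Lemma 5. Put $P_0=1$, $P_j=P_{j-1}M_j$ and $\varepsilon_j=j/P_j$. Since $P_j\ge2^j$, we have $\varepsilon_j\to0$.

Partition $[0,1)$ into $P_j$ equal half-open intervals, called *$j$-cells*. Identify the $j$-cells inside each $(j-1)$-cell with $[M_j]$. A *$j$-concept* is specified by one $(j-1)$-cell and one set in the support of some $\nu_{j,r}$. It is positive exactly on the corresponding $r$ subcells. Let $\mathbb C$ consist of $h_-$ and all $j$-concepts, for $j\ge1$.

We first compute the VC dimension. Given three distinct points, let $j$ be the first index at which they do not share a cell. Concepts of index less than $j$ are constant on the three points. Each concept of index greater than $j$ is positive only within one $j$-cell. There are two cases.

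- If the points lie in three different $j$-cells, only $j$-concepts can select exactly two of them. The absence of triangles then prevents shattering.
- If $x,y$ share a $j$-cell and $z$ lies in another, no concept is positive on $x,z$ and negative on $y$.

So the dimension is at most two. For equality, take a $2$-concept made of two cells, and choose in each cell a point on which some $3$-concept is positive. These two points are shattered.

Now fix $T$ and a correct algorithm, and pass to a subsequence on which $\varepsilon_j\mathbb E_{\pi_-}[N_s]\to c_s<\infty$ for all $s\le T$. Fix $t\le T$ and a bounded $W\ge0$. For $j$ large enough that $W\le j$, generate the targets independently as follows. Draw a copy $W_s$ of $W$ and put $r_s=\lfloor jW_s\rfloor$. If $r_s=0$, take $h_s^*=h_-$. Otherwise, take the $j$-concept given by a uniform $(j-1)$-cell and a set drawn from $\nu_{j,r_s}$. In both cases $\mathcal D(h_s^*=+1)=\varepsilon_jr_s/j$.

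Consider also the *null run*, which has the same pools and internal randomness but receives only negative labels. Let $N_s^0$ and $\hat h_s^0$ be its request counts and outputs, and put $y_s=\varepsilon_jN_s^0$. The null run is independent of the targets and of the $W_s$.

Let $E$ be the event that, for each $s\le t$, the target $h_s^*$ is negative on all points requested on task $s$ of the null run. On $E$ the two runs agree through task $t$. Correctness therefore gives
$$\varepsilon_j\ge\mathbb E\big[\mathbb 1_E\,\varepsilon_jr_t/j\big]-\mathbb E\big[\mathcal D(h_t^*=\hat h_t^0=+1)\big].$$
Each point is positive under $h_t^*$ with probability at most $1/P_{j-1}$. Correctness under $\pi_-$ gives $\mathbb E[\mathcal D(\hat h_t^0=+1)]\le\varepsilon_j$. By independence, the subtracted term is at most $\varepsilon_j/P_{j-1}$. Thus
$$\mathbb E[\mathbb 1_EW_t]\le1+o(1).\tag{8}$$

Condition on the null run and on $W_1,\dots,W_t$. Apply Lemma 5 inside each $(j-1)$-cell, with $U$ the set of subcells containing a requested point. Averaging over the $(j-1)$-cells by Jensen's inequality, we find that $h_s^*$ avoids the requested points with probability at least
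$$(1-N_s^0/P_j)_+^{r_s}-1/j=(1-y_s/j)_+^{\lfloor jW_s\rfloor}-1/j,$$
where $0^0=1$. These events are conditionally independent across $s$.

For each fixed $w\ge0$, the functions $(1-y/j)_+^{\lfloor jw\rfloor}$ converge to $e^{-yw}$ uniformly in $y\ge0$. This is trivial for $w=0$. For $w>0$, they are nonnegative and nonincreasing in $y$, and their pointwise limit is continuous and vanishes at infinity. Since $W$ is bounded, dominated convergence now gives
$$\mathbb E[\mathbb 1_EW_t]\ge\mathbb E\Big[W_t\exp\Big(-\sum_{s\le t}y_sW_s\Big)\Big]-o(1)\ge\mathbb E\Big[W_t\exp\Big(-\sum_{s\le t}\mathbb E[y_s]W_s\Big)\Big]-o(1).$$
The second step is Jensen's inequality in $(y_s)$, which is independent of $(W_s)$. The right side converges to the left side of (7). By (8), we conclude that $c\in\mathcal K_T$.

Applying this to nearly optimal algorithms and extracting convergent subsequences gives $\liminf_j\varepsilon_j\mathrm{OPT}_{\pi_-}(T,\varepsilon_j)\ge v_T$. Theorem 2, with $\gamma$ arbitrarily small, gives the matching upper bound. □

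### 5.4 Proof of Theorem 4

The ratio defining $\kappa$ is positive and continuous. It tends to zero as $x\to\infty$, and also as $x\to0$ because $J(x)/x\to\infty$. So the maximum exists.

For the upper bound, take $c_1=c_2=1$ and $c_t=\kappa/(t-2)$ for $t\ge3$. Condition (7) is immediate for $t\le2$. For $t\ge3$, put $G(w)=\sum_{s<t}(1-e^{-c_sw})$. We claim that $we^{-c_tw}\le eG(w)$ for all $w\ge0$.

If $w\le1$, then $G(w)\ge2(1-e^{-w})\ge w$. If $w>1$, the first two terms of $G(w)$ sum to at least one, so
$$G(w)\ge\int_0^{t-2}(1-e^{-\kappa w/u})\,du=(t-2)J(c_tw)\ge we^{-c_tw-1}.$$
The last step is the definition of $\kappa$, and the claim follows.

With $z=\mathbb E[G(W)]$, the product over $s<t$ in (7) is at most $e^{-z}$. The left side of (7) is therefore at most $ez\,e^{-z}\le1$. Hence $c\in\mathcal K_T$, and $v_T\le\kappa\ln T+O(1)$.

For the lower bound, fix any $c\in\mathcal K_T$. Let $x$ attain the maximum defining $\kappa$, and put $y=1/J(x)$. All implicit constants below are absolute. For $2y\le t\le T$, let $W$ equal $w=xt/\kappa$ with probability $y/t$, and zero otherwise. Then $wy/t=e^{x+1}$. Take logarithms in (7) and use $-\ln(1-z)\le z+z^2$ for $0\le z\le1/2$. This gives
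$$x+1\le c_tw+\frac yt\sum_{s<t}(1-e^{-c_sw})+\frac{y^2}t.\tag{9}$$

By concavity,
$$1-e^{-c_sw}\le1-e^{-xt/s}+(c_s-\kappa/s)\,we^{-xt/s}.$$
By monotonicity, $\sum_{s<t}(1-e^{-xt/s})\le tJ(x)=t/y$. Substituting both bounds into (9) and dividing by $w$, we obtain
$$c_t+\frac yt\sum_{s<t}c_se^{-xt/s}\ge\frac\kappa t\Big(1+y\sum_{s<t}\frac{e^{-xt/s}}s\Big)-O(t^{-2}).\tag{10}$$

Let
$$I=\int_0^1\frac{e^{-x/u}}u\,du=\int_1^\infty\frac{e^{-xu}}u\,du.$$
The first integrand extends to a Lipschitz function on $[0,1]$. The sum on the right of (10) is thus a Riemann sum equal to $I+O(1/t)$.

Now sum (10) over $2y\le t\le T$. On the left, each $c_s$ has coefficient at most
$$1+y\sum_{t>s}\frac{e^{-xt/s}}t\le1+yI.$$
Since $c_s\ge0$, we get $(1+yI)\sum_sc_s\ge(1+yI)\kappa\ln T-O(1)$, as required. □

## 6 Conclusions

For noise-free i.i.d. tasks, transfer reduces the cost of verification even when nothing is assumed about the prior. Up to constants, its effect on the optimal total cost is to relax the accuracy that must be verified on task $t$ from $\varepsilon$ to $t\varepsilon$. For VC classes, any diverging number of tasks closes the gap between $\Omega(1/\varepsilon)$ and $o(1/\varepsilon)$ labels per task. As $\varepsilon\to0$ with $T$ fixed, the worst-case total coefficient is $v_T=\kappa\ln T+O(1)$, and dimension two already attains it.

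Theorem 1 measures the cost of checking a good candidate, and does not include the cost of discovering one. Theorem 2 includes that cost, but does not claim the optimal known-prior rate within its $o(1/\varepsilon)$ term. We have not determined the two costs jointly for finite $T$, nor have we treated label noise.
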